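\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iY}{\iota_{\mathcal Y}}
\newcommand{\iZ}{\iota_{\mathcal Z}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tb}{\widetilde{\beta}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the null approximation in the common subspace test for compositional data with structural zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
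Porro, Rapallo and Sommariva extended Schott's test for a common principal subspace to two compositional samples with different structural zeros. Their main theorem approximates the null distribution of the test statistic by a scaled chi-squared law, built from an explicit mean and variance. We give a short, self-contained proof. One trace identity handles the two samples and the pooled sample alike, and one conditioning argument replaces the central limit theorem. The statistic is thereby shown to be close to the residual sum of squares of a Gaussian least-squares problem, whose mean and variance are exactly the stated ones. The covariance matrices need not be diagonal, the ratio of the sample sizes is unrestricted, and the mean squared error is at most a constant divided by the smaller sample size.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper concerns the comparison of principal components between two groups of compositional data. A composition is a vector of positive parts with unit sum, and it is usually analysed in logratio coordinates \citep{aitchison1982,egozcue2003}. A structural zero is a part that is truly absent from a group. When two groups lack different parts, their logratio coordinates lie in different spaces, and so do their principal components.

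For groups observed in one Euclidean space, comparisons of principal components go back to \citet{krzanowski1979} and \citet{flury1984}. \citet{schott1988} tested the equality of two principal subspaces by measuring how much explained variance is lost when the groups are pooled; related tests are due to \citet{schott1991} and \citet{fujioka1993}. \citet{porro2025} carried Schott's statistic over to structural zeros by padding the two covariance matrices with zeros. Their Theorem~1 gives a scaled chi-squared approximation to its null distribution under normality on the simplex.

Their derivation, modelled on Schott's, is the only one of that theorem known to us. It quotes a second-order expansion for the eigenvalues of a Wishart matrix and applies it in the eigenbasis of each group. The pooled matrix is in general not Wishart, and it receives a separate expansion in a third basis, by reference to Schott's procedure. The resulting quadratic form is identified as asymptotically a combination of chi-squared variables under the further assumption that both covariance matrices are diagonal. The calculation of its mean and variance is not displayed.

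Our contribution is a shorter argument that includes all of these steps. It rests on two exact facts. First, if the leading $K$-dimensional eigenspace of a symmetric matrix is the row space of $(I\;\;R)$, then the sum of the $K$ largest eigenvalues is the trace of the upper left block plus $\tr(RX')$, where $X$ is the upper right block. Only a linear approximation of $R$ is therefore needed, and it is the same for all three matrices. Second, after a small normalization, the block $X$ of each sample covariance matrix is Gaussian at finite sample size. The mean and variance can then be read off from the covariance of two squared normal variables.

Both facts are classical. The description of an invariant subspace by a matrix $R$ solving a Riccati equation is that of \citet{stewart1973}, and our bound on $R$ is the argument of \citet{davis1970}. The conditional normality of an off-diagonal Wishart block appears in \citet[Section~3.2]{muirhead1982}. We prove what we use of them. The block form under the null hypothesis and the cancellation of the linear terms are retained from \citet{schott1988} and \citet{porro2025}. Similar quadratic forms govern the excess risk of one-sample PCA \citep[Proposition~2.14]{reiss2020}. In that setting, \citet{sun2026} expands spectral projectors with the operator that we call $L$, and \citet{dinh2026} use Schur complements and, for Gaussian data, conditioning on one block.

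Section~\ref{sec:background} sets the notation and Section~\ref{sec:test} states the theorem. Section~\ref{sec:example} examines the moment-matching step, and Section~\ref{sec:discussion} concludes. The whole proof of the theorem is in \ref{app:proof}.

\section{Principal components in the presence of structural zeros}\label{sec:background}

We keep the setting of \citet{porro2025}. There are $D$ parts. A sample $\mathcal Y$ of size $n_y$ lacks $Q_1\ge1$ of them, an independent sample $\mathcal Z$ of size $n_z$ lacks $Q_2\ge0$ others, and $M=D-Q_1-Q_2$ parts are shared. The isometric logratio (ilr) transformation turns the observations into vectors of $\mathbb R^{D-Q_1-1}$ and $\mathbb R^{D-Q_2-1}$, whose first $M-1$ coordinates refer to the shared parts. Normality on the simplex means that these vectors are Gaussian, with positive definite covariance matrices $\Omega_Y$ and $\Omega_Z$. We set
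\[
m_1=n_y-1,\qquad m_2=n_z-1,\qquad m_0=m_1+m_2,\qquad m=\min(m_1,m_2).
\]
The sample covariance matrices $\widehat\Omega_Y$ and $\widehat\Omega_Z$ have divisors $m_1$ and $m_2$.

\begin{definition}
The matrices $\iY$ and $\iZ$ represent two isometries into $\mathbb R^{D-1}$. The first appends $Q_1$ zeros to a vector of $\mathbb R^{D-Q_1-1}$. The second inserts $Q_2$ zeros after the first $M-1$ coordinates of a vector of $\mathbb R^{D-Q_2-1}$.
\end{definition}

Fix spectral decompositions, with eigenvalues in nonincreasing order,
\begin{gather*}
\Omega_Y=\mathbf U\diag(\alpha)\mathbf U',\qquad
\Omega_Z=\mathbf V\diag(\beta)\mathbf V',\\
\Omega_{pool}:=\frac{m_1\,\iY\Omega_Y\iY'+m_2\,\iZ\Omega_Z\iZ'}{m_0}=\mathbf K\diag(\psi)\mathbf K'.
\end{gather*}
The padded eigenvalues are $\ta=\iY\alpha$ and $\tb=\iZ\beta$. The padded eigenvectors, written in the basis $\mathbf K$, are the columns of the orthogonal matrices
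\[
\mathbf U^*=\mathbf K'\bigl(\iY\mathbf U\iY'+I-\iY\iY'\bigr),\qquad
\mathbf V^*=\mathbf K'\bigl(\iZ\mathbf V\iZ'+I-\iZ\iZ'\bigr).
\]

\section{Hypothesis testing for a common subspace}\label{sec:test}

Fix $K\in\{1,\dots,M-1\}$. In terms of the columns of $\mathbf U$ and $\mathbf V$, the null hypothesis is
\[
H_0:\ \spn(\iY\mathbf u_1,\dots,\iY\mathbf u_K)=\spn(\iZ\mathbf v_1,\dots,\iZ\mathbf v_K).
\]
These two subspaces are well defined precisely when
\begin{equation}\label{eq:gap}
\delta:=\min(\alpha_K-\alpha_{K+1},\ \beta_K-\beta_{K+1})>0,
\end{equation}
where $\alpha_{K+1}=0$ if $K=D-Q_1-1$. This condition is implicit in \citet{porro2025}, whose formulas divide by both differences. All other ties between eigenvalues are allowed.

\begin{definition}
Let $f(S)$ be the sum of the $K$ largest eigenvalues of a symmetric matrix $S$. The test statistic is
\[
T=m_1f(\widehat\Omega_Y)+m_2f(\widehat\Omega_Z)
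-f\bigl(m_1\,\iY\widehat\Omega_Y\iY'+m_2\,\iZ\widehat\Omega_Z\iZ'\bigr).
\]
\end{definition}

\subsection{Null distribution for normally distributed data}

From now on the indices $i,h,s$ run over $1,\dots,K$, and $j,l,t$ run over $K+1,\dots,D-1$. We put $d=K(D-1-K)$.

\begin{theorem}\label{thm:main}
Let the two samples be normal on the simplex, let $H_0$ and Eq.~\eqref{eq:gap} hold, and let $m\ge K$. There is a function $T^\circ$ of the data and the parameters with the following properties.
\begin{enumerate}
\item[(a)] $\E(T-T^\circ)^2\le c/m$, where $c$ depends only on $D$, $K$, $\Omega_Y$ and $\Omega_Z$.
\item[(b)] $T^\circ$ is distributed as a linear combination of $d$ independent $\chi^2(1)$ variables, with nonrandom weights $w_1,\dots,w_d\ge0$ that are not all zero.
\item[(c)] The mean and the variance of $T^\circ$ are
\end{enumerate}
\begin{align}
\mu_T=\sum_{i,j}\Bigg\{&\frac{\ta_i\ta_j}{\ta_i-\ta_j}+\frac{\tb_i\tb_j}{\tb_i-\tb_j}\nonumber\\
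&-\frac{\sum_{h,l}\bigl[m_1(u^*_{ih}u^*_{jl})^2\ta_h\ta_l+m_2(v^*_{ih}v^*_{jl})^2\tb_h\tb_l\bigr]}{m_0(\psi_i-\psi_j)}\Bigg\},\label{eq:mu}\\
\sigma_T^2=2\sum_{i,j}\Bigg\{&\frac{\ta_i^2\ta_j^2}{(\ta_i-\ta_j)^2}+\frac{\tb_i^2\tb_j^2}{(\tb_i-\tb_j)^2}\nonumber\\
&-\frac{2}{m_0(\psi_i-\psi_j)}\sum_{h,l}\Bigg[\frac{m_1(\ta_h\ta_lu^*_{ih}u^*_{jl})^2}{\ta_h-\ta_l}+\frac{m_2(\tb_h\tb_lv^*_{ih}v^*_{jl})^2}{\tb_h-\tb_l}\Bigg]\nonumber\\
&+\sum_{h,l}\frac{W_{ij,hl}^2}{m_0^2(\psi_i-\psi_j)(\psi_h-\psi_l)}\Bigg\},\label{eq:sigma}
\end{align}
where
\[
W_{ij,hl}=m_1\sum_s\ta_su^*_{is}u^*_{hs}\sum_t\ta_tu^*_{jt}u^*_{lt}
+m_2\sum_s\tb_sv^*_{is}v^*_{hs}\sum_t\tb_tv^*_{jt}v^*_{lt}.
\]
Hence the mean and standard deviation of $T$ are within $\sqrt{c/m}$ of $\mu_T$ and $\sigma_T$. Matching these two moments, and rounding the degrees of freedom to an integer $[\,\cdot\,]$, gives the approximation
\begin{equation}\label{eq:approx}
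T\sim\frac{\sigma_T^2}{2\mu_T}\,\chi^2\!\left(\left[\frac{2\mu_T^2}{\sigma_T^2}\right]\right).
\end{equation}
\end{theorem}

We prove the theorem in \ref{app:main}.

\begin{remark}
Eqs.~\eqref{eq:mu}--\eqref{eq:approx} are those of Theorem~1 in \citet{porro2025}, where $W_{ij,hl}$ is written $W_{hl}$. That statement names no mode of approximation, but its proof supplies the meaning: $T$ is asymptotically a combination of independent chi-squared variables, and this combination is replaced by a scaled chi-squared variable through the two-moment rule of \citet{satterthwaite1946}. Theorem~\ref{thm:main} establishes this in full and adds an error bound.
\end{remark}

\section{Accuracy of the moment matching}\label{sec:example}

This section is not needed for the proof of Theorem~\ref{thm:main}. It bounds the total error in Eq.~\eqref{eq:approx} and shows that this equation cannot be strengthened to a limit theorem. Put
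\[
\kappa=\frac{\sigma_T^2}{2\mu_T}=\frac{\sum_rw_r^2}{\sum_rw_r},\qquad
\nu=\frac{2\mu_T^2}{\sigma_T^2},\qquad
\rho=\sum_rw_r(w_r-\kappa)^2 .
\]
Then $1\le\nu\le d$, and $\rho=0$ exactly when the nonzero weights are equal, in which case $\nu$ is an integer. The following bound is elementary; see \citet{zhang2005} and \citet{bailly2026} for detailed studies of such errors.

\begin{proposition}\label{prop:match}
Under the hypotheses of Theorem~\ref{thm:main}, for every real $\tau$,
\[
\bigl|\E e^{\mathrm i\tau T}-\E e^{\mathrm i\tau\kappa\chi^2([\nu])}\bigr|
\le|\tau|\sqrt{c/m}+\tfrac43|\tau|^3\rho+|\tau|\,\kappa\,\bigl|\nu-[\nu]\bigr| .
\]
\end{proposition}

\begin{proof}
Replacing $T$ by $T^\circ$ costs the first term, by (a). Replacing $[\nu]$ by $\nu$ costs the third, by the additivity of chi-squared variables. The log-characteristic functions of $T^\circ$ and $\kappa\chi^2(\nu)$ vanish at $0$. Their derivatives at $\tau$ are $\mathrm i\sum_rw_r\phi(w_r)$ and $\mathrm i\sum_rw_r\phi(\kappa)$, where $\phi(w)=(1-2\mathrm i\tau w)^{-1}$. Since $\sum_rw_r(w_r-\kappa)=0$ and $|\phi''|\le8\tau^2$, Taylor's formula at $\kappa$ shows that the derivatives differ by at most $4\tau^2\rho$. Integrate, and use $|e^x-e^y|\le|x-y|$ for $x,y$ with nonpositive real parts.
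\end{proof}

For an example, take $D=4$, $Q_1=Q_2=K=1$, $n_y=n_z$, $\Omega_Y=\diag(3,2)$ and $\Omega_Z=\diag(3,1)$. Then $\ta=(3,2,0)'$, $\tb=(3,0,1)'$ and $\psi=(3,1,\frac12)'$. At every sample size, Eq.~\eqref{eq:squares} below gives the weights
\[
w_1=6\left(1-\tfrac14\right)=4.5,\qquad w_2=3\left(\tfrac12-\tfrac15\right)=0.9 .
\]
This agrees with the values $\mu_T=5.4$ and $\sigma_T^2=42.12$ from Eqs.~\eqref{eq:mu} and \eqref{eq:sigma}. By (a), $T$ converges in law to this weighted sum. Its third cumulant exceeds that of $\kappa\chi^2(\nu)$ by $8\rho>0$, so the limit is not a scaled chi-squared law.

\section{Discussion}\label{sec:discussion}

The proof is short for three reasons. Lemma~\ref{lem:trace} is deterministic and does not require diagonal blocks, so it covers the two groups and the pooled matrix in a single basis, with no special treatment of the padded zeros. Lemma~\ref{lem:gauss} produces exactly Gaussian matrices, so no limit theorem and no formula for the fourth moments of a Wishart matrix is needed. Finally, the least-squares form of $T^\circ$ gives its law for covariance matrices that need not commute.

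Like the original theorem, the result concerns fixed dimension, normal data and the population values of $\mu_T$ and $\sigma_T^2$. We have not studied the plug-in and bootstrap versions of the test, and we have not tried to optimize the constants.

\appendix

\section{Null distribution of $T$ under normality on the simplex}\label{app:proof}

\subsection{Auxiliary results}

Write $\langle X,R\rangle=\tr(X'R)$ and let $\|\cdot\|$ be the associated Frobenius norm. The only perturbation result we quote is Weyl's inequality: the $k$-th largest eigenvalues of two symmetric matrices $S$ and $\Omega$ differ by at most $\|S-\Omega\|$.

For symmetric $A$ and $B$, let $\gap(A,B)=\lambda_{\min}(A)-\lambda_{\max}(B)$. The map $R\mapsto AR-RB$ is self-adjoint, and
\[
\langle R,AR-RB\rangle=\tr(R'AR)-\tr(RBR')\ge\gap(A,B)\,\|R\|^2 .
\]
If the gap is positive, the map is therefore positive definite and
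\begin{equation}\label{eq:sylv}
\|R\|\le\|AR-RB\|\,/\gap(A,B).
\end{equation}
Both lemmas concern symmetric matrices
\begin{equation}\label{eq:blocks}
\Omega=\begin{pmatrix}A&0\\0&B\end{pmatrix},\qquad
S=\begin{pmatrix}\widehat A&X\\X'&\widehat B\end{pmatrix},\qquad
\gap(A,B)\ge\delta>0,
\end{equation}
with upper left blocks of order $K$. We put $\varepsilon=\|S-\Omega\|$ and $LR=AR-RB$.

\begin{lemma}\label{lem:trace}
For every such $S$,
\[
\bigl|f(S)-\tr\widehat A-\langle X,L^{-1}X\rangle\bigr|\le36K\varepsilon^3/\delta^2 .
\]
\end{lemma}

\begin{proof}
Both $f(S)$ and $\tr\widehat A$ are within $K\varepsilon$ of $\tr A$, so the left side is at most $2K\varepsilon+\varepsilon^2/\delta$. This suffices if $\varepsilon>\delta/4$.

Let $\varepsilon\le\delta/4$. Take $K$ leading orthonormal eigenvectors of $S$ as the rows of $(F\;\;G)$, with $F$ square. Thus $(F\;\;G)S=\Lambda(F\;\;G)$, where $\Lambda$ is diagonal with trace $f(S)$. The second block of this equation is $\Lambda G-G\widehat B=FX$, and $\gap(\Lambda,\widehat B)\ge\delta/2$ by Weyl's inequality. Hence $\|G\|\le2\varepsilon/\delta\le1/2$ by Eq.~\eqref{eq:sylv}. The eigenvalues of $FF'=I-GG'$ are then at least $3/4$, so $R=F^{-1}G$ exists and $\|R\|\le3\varepsilon/\delta<1$.

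With $N=F^{-1}\Lambda F$, the eigenvector equation becomes $(I\;\;R)S=N(I\;\;R)$, that is,
\[
N=\widehat A+RX',\qquad X=NR-R\widehat B .
\]
The first relation gives $\|N-A\|\le2\varepsilon$ and, on taking traces, the exact identity
\begin{equation}\label{eq:exact}
f(S)-\tr\widehat A=\langle X,R\rangle .
\end{equation}
The second gives $X-LR=(N-A)R-R(\widehat B-B)$, which has norm at most $9\varepsilon^2/\delta$. So $\|R-L^{-1}X\|\le9\varepsilon^2/\delta^2$, and the claim follows from Eq.~\eqref{eq:exact} and $\|X\|\le\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $S$ be the sample covariance matrix of $k+1>K$ i.i.d.\ Gaussian vectors with covariance $\Omega$, where $B$ may be singular. Then $\Xi=\sqrt k\,A^{1/2}\widehat A^{-1/2}X$ is a centered Gaussian matrix, and
\[
\Cov(\Xi_{ij},\Xi_{hl})=A_{ih}B_{jl},\qquad
\|\sqrt k\,X-\Xi\|\le\varepsilon\|\Xi\|/\delta .
\]
\end{lemma}

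\begin{proof}
We may assume that the mean is zero. Split each observation into its two blocks $x_r^{(1)}$ and $x_r^{(2)}$, which are independent. Then
\[
X=\frac1k\sum_r\bigl(x_r^{(1)}-\bar x^{(1)}\bigr)\bigl(x_r^{(2)}\bigr)' .
\]
Given the first blocks, $\sqrt kX$ is thus centered Gaussian with covariances $\widehat A_{ih}B_{jl}$. Since $\lambda_{\min}(A)\ge\delta$ and $k\ge K$, the matrix $\widehat A$ is almost surely invertible. Left multiplication by $A^{1/2}\widehat A^{-1/2}$ changes the covariances to $A_{ih}B_{jl}$. This conditional law does not depend on the first blocks, so it is the law of $\Xi$.

Next, $\sqrt kX-\Xi=\Delta A^{-1/2}\Xi$ with $\Delta=\widehat A^{1/2}-A^{1/2}$. We have $\widehat A^{1/2}\Delta+\Delta A^{1/2}=\widehat A-A$ and $\gap(\widehat A^{1/2},-A^{1/2})\ge\sqrt\delta$. So $\|\Delta\|\le\varepsilon/\sqrt\delta$ by Eq.~\eqref{eq:sylv}, and the bound follows.
\end{proof}

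\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $\theta_g=m_g/m_0$ for $g=1,2$. Apply $\mathbf K'\iY$ and $\mathbf K'\iZ$ to the two ilr samples, and let $\Omega_g$ and $S_g$ be the resulting population and sample covariance matrices. Define $\Omega_0=\theta_1\Omega_1+\theta_2\Omega_2$ and $S_0=\theta_1S_1+\theta_2S_2$. Then
\[
\Omega_1=\mathbf U^*\diag(\ta)(\mathbf U^*)',\qquad
\Omega_2=\mathbf V^*\diag(\tb)(\mathbf V^*)',\qquad
\Omega_0=\diag(\psi).
\]
Padding a covariance matrix with zeros preserves its $K$ largest eigenvalues, so
\begin{equation}\label{eq:T}
T=m_1f(S_1)+m_2f(S_2)-m_0f(S_0).
\end{equation}

The common subspace in $H_0$ is invariant under $\iY\Omega_Y\iY'$ and $\iZ\Omega_Z\iZ'$, and hence under $\Omega_{pool}$. The eigenvalues of $\Omega_{pool}$ are at least $\theta_1\alpha_K+\theta_2\beta_K$ on this subspace and at most $\theta_1\alpha_{K+1}+\theta_2\beta_{K+1}$ on its orthogonal complement. It is therefore spanned by the first $K$ columns of $\mathbf K$. Since $K\le M-1$, the first $K$ columns of $\mathbf K\mathbf U^*$ and $\mathbf K\mathbf V^*$ are the vectors $\iY\mathbf u_i$ and $\iZ\mathbf v_i$, which also span it. Thus $\mathbf U^*=\diag(\mathbf U^*_1,\mathbf U^*_2)$ and $\mathbf V^*=\diag(\mathbf V^*_1,\mathbf V^*_2)$ are block diagonal, and all three pairs $(\Omega_g,S_g)$ have the form~\eqref{eq:blocks}. We index their blocks and operators by $g$, and note that $L_0=\theta_1L_1+\theta_2L_2$.

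Let $\Xi_1,\Xi_2$ be the independent Gaussian matrices given by Lemma~\ref{lem:gauss}, and set
\[
\Xi_0=\sqrt{\theta_1}\,\Xi_1+\sqrt{\theta_2}\,\Xi_2,\qquad
q_g=\langle\Xi_g,L_g^{-1}\Xi_g\rangle,\qquad
T^\circ=q_1+q_2-q_0 .
\]

\emph{Part (a).} Let $E_g=\sqrt{m_g}(S_g-\Omega_g)$, so that $E_0=\sqrt{\theta_1}E_1+\sqrt{\theta_2}E_2$, and let $\eta=\|E_1\|+\|E_2\|+\|\Xi_1\|+\|\Xi_2\|$. For $g=0,1,2$, the matrices $E_g$, $\sqrt{m_g}X_g$ and $\Xi_g$ have norm at most $\eta$. By Lemma~\ref{lem:gauss}, the last two differ by at most $\eta^2/(\delta\sqrt m)$. Hence $m_g\langle X_g,L_g^{-1}X_g\rangle$ is within $2\eta^3/(\delta^2\sqrt m)$ of $q_g$, and Lemma~\ref{lem:trace} gives
\[
\bigl|m_gf(S_g)-m_g\tr\widehat A_g-q_g\bigr|\le\frac{38K\eta^3}{\delta^2\sqrt m},\qquad g=0,1,2 .
\]
The traces cancel in Eq.~\eqref{eq:T}, because $m_0\widehat A_0=m_1\widehat A_1+m_2\widehat A_2$. Therefore $|T-T^\circ|\le114K\eta^3/(\delta^2\sqrt m)$.

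It remains to see that $\E\eta^6$ is bounded uniformly in the sample sizes. For $g=1,2$, the entries of $\Xi_g$ are Gaussian with bounded variances. If $x_r$ denotes an observation of group $g$ minus its expectation, then
\[
\sqrt{m_g}\,E_g=\sum_{r=1}^{m_g+1}(x_rx_r'-\Omega_g)-\bigl((m_g+1)\bar x\bar x'-\Omega_g\bigr).
\]
The last term has the law of a single summand. Each entry of the sum has sixth moment $O(m_g^3)$: the summands are independent and centered, so only products with at most three distinct indices contribute. This proves (a).

\emph{Part (b).} We have
\begin{equation}\label{eq:ls}
T^\circ=\min_R\sum_{g=1}^2\bigl\|L_g^{-1/2}\Xi_g-\sqrt{\theta_g}\,L_g^{1/2}R\bigr\|^2 ,
\end{equation}
because the sum equals $q_1+q_2-2\langle\Xi_0,R\rangle+\langle R,L_0R\rangle$, which is least at $R=L_0^{-1}\Xi_0$. So $T^\circ$ is the squared distance of a centered Gaussian vector in dimension $2d$ from a fixed subspace of dimension $d$. Equivalently, it is the squared norm of a centered Gaussian vector in dimension $d$. Diagonalizing the covariance of this vector gives the stated law, with its eigenvalues as weights.

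If all the weights vanished, Eq.~\eqref{eq:ls} would make $\Xi_2$ a fixed linear function of $\Xi_1$, and independence would force $\Xi_2=0$. But $\E\|\Xi_2\|^2=\tr A_2\tr B_2>0$, since $\Omega_Z$ has rank $M+Q_1-1>K$.

\emph{Part (c).} Let $a_{hl}$, $b_{hl}$ and $\xi_{ij}$ be the entries of $(\mathbf U^*_1)'\Xi_1\mathbf U^*_2$, $(\mathbf V^*_1)'\Xi_2\mathbf V^*_2$ and $\Xi_0$. In these coordinates $L_1$, $L_2$ and $L_0$ are diagonal, so
\begin{equation}\label{eq:squares}
q_1=\sum_{h,l}\frac{a_{hl}^2}{\ta_h-\ta_l},\qquad
q_2=\sum_{h,l}\frac{b_{hl}^2}{\tb_h-\tb_l},\qquad
q_0=\sum_{i,j}\frac{\xi_{ij}^2}{\psi_i-\psi_j}.
\end{equation}
By Lemma~\ref{lem:gauss}, the $a_{hl}$ and $b_{hl}$ are independent centered Gaussian variables with variances $\ta_h\ta_l$ and $\tb_h\tb_l$. Moreover,
\[
\xi_{ij}=\sum_{h,l}\bigl(\sqrt{\theta_1}\,u^*_{ih}u^*_{jl}\,a_{hl}+\sqrt{\theta_2}\,v^*_{ih}v^*_{jl}\,b_{hl}\bigr),
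\]
whence
\begin{gather*}
\Cov(\xi_{ij},a_{hl})=\sqrt{\theta_1}\,\ta_h\ta_l\,u^*_{ih}u^*_{jl},\qquad
\Cov(\xi_{ij},b_{hl})=\sqrt{\theta_2}\,\tb_h\tb_l\,v^*_{ih}v^*_{jl},\\
\Cov(\xi_{ij},\xi_{hl})=W_{ij,hl}/m_0 .
\end{gather*}
Taking expectations in Eq.~\eqref{eq:squares} gives the three terms of Eq.~\eqref{eq:mu}. For the variance, the independence of $q_1$ and $q_2$ gives
\[
\Var T^\circ=(\Var q_1+\Var q_2)-2\Cov(q_0,q_1+q_2)+\Var q_0 .
\]
Centered jointly Gaussian variables satisfy $\Cov(x^2,y^2)=2\Cov(x,y)^2$. Applied to Eq.~\eqref{eq:squares}, this turns the three terms on the right into the three lines of Eq.~\eqref{eq:sigma}, in the same order. This proves (c).

Finally, the means of $T$ and $T^\circ$ differ by at most $(\E(T-T^\circ)^2)^{1/2}$, and so do their standard deviations. By (b), $\mu_T$ and $\sigma_T^2$ are positive. The variable $\kappa\chi^2(\nu)$ has mean $\kappa\nu$ and variance $2\kappa^2\nu$, and these equal $\mu_T$ and $\sigma_T^2$ exactly when $\kappa=\sigma_T^2/(2\mu_T)$ and $\nu=2\mu_T^2/\sigma_T^2$. Rounding $\nu$ gives Eq.~\eqref{eq:approx}.
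\end{proof}

\end{document}
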